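# When second-order cover inequalities describe the convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract** Second-order cover inequalities are the lower bounds on sums of 0–1 variables that follow from a knapsack constraint and an upper bound on the sum of all variables. We determine when these inequalities, together with that upper bound and the variable bounds, describe the convex hull of the feasible points. Suppose that the knapsack coefficients are nonnegative and that no variable is forced to one. Then the description is complete if and only if two matrices formed from the non-dominated inequalities are totally unimodular. We also give a normal form for all such sets. In $n$ variables they need at most $n-1$ second-order cover inequalities, which are read off from a word of $n$ integers. The normal form leads to a strongly polynomial test for completeness. When the upper bound is absent, our theorem characterizes the knapsack polytopes whose nontrivial facets are all rank inequalities. When it holds as an equation, the description is complete exactly when the feasible points are the common bases of two matroids.

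**Keywords** Integer programming · Second-order cover inequalities · Knapsack polytope · Regular 0–1 sets · Total unimodularity

**Mathematics Subject Classification** 90C10 · 90C27 · 90C57

## 1 Introduction

Glover and Sherali [5] strengthened the knapsack cover inequalities of Balas [1], Hammer et al. [7] and Wolsey [13] by taking a bound on the sum of the variables into account. Let $N=\{1,\dots,n\}$, write $x(J)=\sum_{j\in J}x_j$, and consider

$$K=\Big\{x \text{ binary}:\ \sum_{j\in N}a_jx_j\ge a_0\Big\},\qquad a_1\ge\dots\ge a_n\ge 0, \tag{1}$$

$$S=\{x:\ x(N)\le u\},\qquad X=K\cap S\ne\emptyset, \tag{2}$$

where $u\le n$ is an integer. Each $J\subseteq N$ yields the *second-order cover* (SOC) *inequality*

$$x(J)\ge p(J),\qquad\text{where } p(J)=\min\{x(J):x\in X\}. \tag{3}$$

The algorithm of [5] lists the non-dominated inequalities of this class, and a sequel [11] treats further bounding constraints. In [5] one also finds sufficient conditions for an individual inequality with $p(J)\le2$ to be a facet, and an example in which lifting produces a stronger cut. In this paper we ask about the list as a whole. *For which sets $X$ does it leave nothing more to be found?* We call $X$ *exact* if $\operatorname{conv}(X)$ is described by (3), $x(N)\le u$ and $0\le x\le1$.

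Related questions have been studied for the knapsack polytope itself, which is the case $u=n$; see the survey by Hojny et al. [8]. After complementing the variables, (3) then becomes the class of rank inequalities, which contains the extended cover inequalities. This class is known to suffice for Wolsey's matroidal and graphic knapsacks [13]. The closest earlier result is that of Laurent and Sassano [9], who determined when the minimal cover inequalities alone suffice. This happens precisely when the minimal covers have no minor $J_q=\{\{2,\dots,q\},\{1,2\},\dots,\{1,q\}\}$ with $q\ge3$. Their result is connected with superincreasing weights and lexicographic orders in Gupte [6], and with totally ordered knapsack rows in Del Pia et al. [3]. We know of no necessary and sufficient condition for the full class (3), even when $u=n$.

We give such a condition for every $u$, after the variables forced to one have been removed. Total unimodularity is ordinarily just one of several possible reasons for a system to have integer vertices. We show that here it is the only reason. Moreover, every exact set is described by $x(N)\le u$, the variable bounds, and the inequalities

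$$x_m+\sum_{j<m:\ \gamma_j<\gamma_m}x_j\ \ge\ \gamma_m\qquad(m\in N)$$

for an integer word $\gamma_1,\dots,\gamma_n$ that obeys explicit rules. The matroidal, graphic and superincreasing knapsacks correspond to three simple kinds of words. The characterization uses only the ordering of the variables, so it also covers several commonly ordered rows and a lower bound on $x(N)$.

Section 2 collects the facts on non-dominance that we need, and Sect. 3 introduces the words. Section 4 derives the normal form when $u=n$. Section 5 incorporates the bounding constraint and proves the main theorem, which Sect. 6 turns into a recognition routine. Section 7 closes with consequences for classical knapsack polytopes and matroid intersection.

## 2 Non-dominated inequalities and exact sets

We identify a set $F\subseteq N$ with its incidence vector $\chi^F$. We write $[k]=\{1,\dots,k\}$ and $NJ=N\setminus J$, and we abbreviate $J\cup\{j\}$ and $J\setminus\{j\}$ to $J+j$ and $J-j$.

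A family $\mathcal F$ of subsets of $N$ is *regular* (cf. [7]) if it is closed under taking supersets and

$$F\in\mathcal F,\quad j\in F,\quad i\notin F,\quad i<j\quad\Longrightarrow\quad F-j+i\in\mathcal F .$$

The set (1) is regular, as is any intersection of sets of that form. Except in Sect. 6, $K$ may be any regular family. We maintain the following assumption throughout.

**Assumption A** Every variable takes the value zero at some point of $X$.

This loses no generality. If $x_j=1$ throughout $X$, then $x_j\ge1$ is an SOC inequality, and deleting $x_j$ while reducing $u$ by one does not affect exactness.

Let $X^+$ be the family of all supersets of members of $X$. It is regular, it contains $N-j$ for every $j$, and it has the same function $p(\cdot)$ as $X$. Put

$$Q=\{x\in[0,1]^n:\ x(J)\ge p(J)\ \ \forall J\subseteq N\}.$$

Thus $X$ is exact if and only if $\operatorname{conv}(X)=Q\cap S$. The polytope $Q$ is full-dimensional. The binary points of $Q\cap S$ are precisely those of $X$, because a set $F\notin X$ with $|F|\le u$ violates the valid inequality $x(N\setminus F)\ge1$. When we call a regular family $\mathcal F$ exact, we refer to the case $K=\mathcal F$, $u=n$.

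By [5, Propositions 2 and 3], an SOC inequality with $p=p(J)\ge1$ is *non-dominated* (ND) if and only if

$$p(J-j)=p-1\ \ \forall j\in J,\qquad p(J+j)=p\ \ \forall j\in NJ. \tag{4}$$

We take (4) as the definition. If it fails, the offending set $J\pm j$ gives an inequality that implies (3) over the unit cube and has a larger value of $2p(J)-|J|$. Hence the ND inequalities and the variable bounds suffice to describe $Q$.

An inequality $x(J)\ge p$ and the constraint $x(N)\le u$ together imply the *companion* inequality $x(NJ)\le u-p$. We call $x(J)\ge p$ *restrictive* if its companion does not follow from the variable bounds, that is, if $|NJ|>u-p$.

*Remark 1* Every valid inequality $x(J)\le q$ with integer $q<|J|$ is the companion of a valid inequality. Indeed, if some $F\in X$ had $|F\cap NJ|<u-q$, we could add elements of $J$ to $F$ until it had $q+1$ of them and still remain in $X$. Consequently, $X$ is exact if and only if $\operatorname{conv}(X)=\{x:b\le Ax\le b'\}$ for some 0–1 matrix $A$ and some vectors $b,b'$.

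The first result adapts the strong covers of [1, 2] and the dominance test of [5, Proposition 7].

**Proposition 1** *Every ND inequality defines a facet of $Q$, and is not a multiple of a variable bound.*

*Proof* Let $x(J)\ge p$ be ND. Let $T$ consist of $NJ$ and the $p-1$ smallest indices of $J$, and let $g$ be the $p$th smallest index of $J$. Then $T$ violates the inequality. It suffices to show that $T$ satisfies all other ND inequalities.

For $j\notin T$, (4) provides a member of $X^+$ with only $p-1$ elements in $J-j$, so $T+j\in X^+$ by regularity. For $z\in NJ$, (4) provides a member of $X^+$ that has $p$ elements in $J$ and omits $z$, so $T-z+g\in X^+$.

Suppose that $T$ violates an ND inequality $x(J')\ge p'$. The sets $T+j$ show that $N\setminus T\subseteq J'$ and $|T\cap J'|=p'-1$. The sets $T-z+g$ then show that $J'\subseteq J$. Hence $J'=J\setminus D$ and $p'=p-|D|$ for some $D\subseteq J\cap T$. Any $d\in D$ would satisfy $p(J'+d)\ge p-|D|+1=p'+1$, contrary to (4). Therefore $J'=J$. □

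**Proposition 2** *Every componentwise minimal point of $Q$ lies in $S$. Consequently, if $X$ is exact, then so is $X^+$.*

*Proof* Let $x\neq0$ be minimal, and let $m$ be the largest index with $x_m>0$. Some ND inequality $x(J)\ge p$ with $m\in J$ is tight at $x$. By (4), some $F\in X$ has $m\in F$ and $|F\cap J|=p$. This set contains every $z\in NJ$ with $z<m$, since otherwise $F-m+z\in X$ would violate the inequality. Hence
$$x(N)\le p+|NJ\cap[m]|\le|F|\le u.$$
If $X$ is exact, then every point of $Q$ lies above a point of $Q\cap S=\operatorname{conv}(X)$, and so belongs to $\operatorname{conv}(X^+)$. □

We use the standard facts on totally unimodular (TU) matrices [10]. A 0–1 matrix whose ones are consecutive in each row, called an *interval matrix*, is TU, and appending unit columns preserves this property.

**Proposition 3** *Let $P\subseteq[0,1]^n$ be defined by the variable bounds and by inequalities $x(J)\ge p$ with integer right-hand sides. Suppose that the matrix of these inequalities is TU, and that the matrix of the restrictive ones, augmented by a row of ones, is also TU. Then $P\cap S$ has integer vertices.*

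*Proof* A vertex with $x(N)<u$ is a vertex of $P$. On the face $x(N)=u$, each inequality is equivalent to its companion. That face is therefore described by the restrictive inequalities, the equation $x(N)=u$ and the variable bounds. □

## 3 Admissible words

A *word* is a sequence $\gamma=(\gamma_1,\dots,\gamma_n)$ of nonnegative integers, called *labels*. An index with a positive label is a *record* if its label exceeds all earlier labels, and a *repeat* otherwise. The word is *admissible* if it satisfies the following two conditions.

**(W1)** $\gamma_1=0$, and $\gamma_j\le1+\max_{i<j}\gamma_i$ for $j\ge2$.

**(W2)** For each repeat $j$, the positive labels that occur after $j$ are either all greater than $\gamma_j$ or all at most $\gamma_j$.

For any word and any $m$ with $\gamma_m\ge1$, define

$$E_m=\{m\}\cup\{j<m:\gamma_j<\gamma_m\},\qquad x(E_m)\ge\gamma_m. \tag{$R_m$}$$

Let $P(\gamma)$ be the set of points of $[0,1]^n$ that satisfy all the inequalities $(R_m)$, and let $\mathcal F(\gamma)$ be the family of its binary points.

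Now let $\gamma$ be admissible. By (W1), its records $\alpha_1<\alpha_2<\cdots$ carry the labels $1,2,\dots$. We put $\alpha_0=1$. Call a repeat *low* if a larger label occurs after it, and *high* otherwise. Let $B$ consist of the low repeats and the indices with label zero.

A repeat that lies in $E_m-m$ is low. Conversely, by (W2), every low repeat before $m$ lies in $E_m$. Thus

$$E_m=\{\alpha_1,\dots,\alpha_{\gamma_m-1}\}\ \cup\ \big(B\cap[m-1]\big)\ \cup\ \{m\}. \tag{5}$$

In particular, every $E_m$ contains the index 1.

*Example 1* The word $(0,1,1,2,2,0)$ is admissible. Its records are 2 and 4, the repeat 3 is low, and the repeat 5 is high. Its inequalities are

$$x_1+x_2\ge1,\quad x_1+x_3\ge1,\quad x_1+x_2+x_3+x_4\ge2,\quad x_1+x_2+x_3+x_5\ge2. \tag{6}$$

The words $(0,1,1,1,2)$ and $(0,1,1,2,1)$ violate (W2).

**Proposition 4** *Let $\gamma$ be admissible.*

(a) *The matrix of the inequalities $(R_m)$ is TU, so that $P(\gamma)=\operatorname{conv}(\mathcal F(\gamma))$.*

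(b) *A set that contains $m$ and satisfies the inequalities $(R_j)$ with $j<m$ also satisfies $(R_m)$. Hence $F\in\mathcal F(\gamma)$ as soon as $F$ satisfies the inequalities $(R_m)$ with $m\notin F$.*

(c) *The family $\mathcal F(\gamma)$ is regular and satisfies Assumption A.*

(d) *For each $m$, the label $\gamma_m$ is the largest integer $g\ge0$ such that*
$$x_m+\sum_{j<m:\ \gamma_j<g}x_j\ge g \tag{7}$$
*is valid for $\mathcal F(\gamma)$. In particular, $\mathcal F(\gamma)$ determines $\gamma$.*

(e) *Let $n\ge2$. Fixing $x_n=1$ gives the family of the word $(\gamma_1,\dots,\gamma_{n-1})$. Fixing $x_1=1$ gives the family of the word $(\max\{\gamma_j-1,0\})_{j=2}^n$. Both words are admissible.*

*Proof* (a) List the records in decreasing order, and then the elements of $B$ in increasing order. By (5), these columns form an interval matrix. The remaining columns belong to high repeats and are unit vectors.

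(b) This is clear if $\gamma_m=1$. If $\gamma_m=t\ge2$, then $E_{\alpha_{t-1}}\subseteq E_m-m$ by (5), so $(R_m)$ follows from $(R_{\alpha_{t-1}})$ and $x_m=1$.

(c) The family is closed under supersets. Let $F\in\mathcal F(\gamma)$, $j\in F$, $i\notin F$ and $i<j$. The set $F-j+i$ can violate $(R_m)$ only if $j\in E_m$ and $i\notin E_m$. In that case $i<m$ and $\gamma_i\ge\gamma_m$. By (5), all but $\gamma_i-\gamma_m$ of the elements of $E_i-i$ lie in $E_m$. Since $F$ satisfies $(R_i)$ and omits $i$, it has at least $\gamma_m$ elements in $E_m\cap[i-1]$. These elements remain in $F-j+i$, which proves regularity. Finally, $N-1\in\mathcal F(\gamma)$ by (b), and hence $N-j\in\mathcal F(\gamma)$ for every $j$.

(d) Inequality (7) is valid for $g=\gamma_m$. For $g>\gamma_m$, let
$$F=\{j\in N: j<g \text{ or } \gamma_j\ge g\}.$$
If $i\notin F$ has label $t\ge1$, then $t<g$. Since $\gamma_j<j$ for all $j$, we have $[t]\subseteq E_i\cap F$. Thus $F\in\mathcal F(\gamma)$ by (b). Every index that occurs in (7) has a label below $g$, so $F$ contains at most $g-1$ of these indices and violates (7).

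(e) The first statement follows from (b). Fixing $x_1=1$ satisfies the inequalities with label 1, and turns the others into the inequalities of the stated word. Both words inherit (W1) and (W2). □

## 4 The normal form of an exact regular family

By Proposition 4, each $\mathcal F(\gamma)$ with $\gamma$ admissible is an exact regular family. We now show that there are no others satisfying Assumption A.

Observe that fixing variables at 0 or 1 in an exact family yields a face that is again described by variable bounds and inequalities $x(J)\ge p$. Exactness is thus inherited by these faces. The next result excludes the configuration $J_q$, $q\ge4$, of Laurent and Sassano [9].

**Proposition 5** *Let $\mathcal F$ be an exact regular family, and let $U\notin\mathcal F$ with $1\in U$. Let $W\subseteq N\setminus U$ satisfy $(U-1)\cup W\in\mathcal F$ and $U+w\in\mathcal F$ for all $w\in W$. Then $(U-1)\cup W'\in\mathcal F$ for some $W'\subseteq W$ with $|W'|\le2$.*

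*Proof* Choose $W'\subseteq W$ of least size $s$ with $(U-1)\cup W'\in\mathcal F$, and suppose that $s\ge3$. Fix the variables of $U-1$ at one and those outside $U\cup W'$ at zero. On the resulting face, the inequality
$$(s-1)x_1+x(W')\ge s$$
is valid. It is tight at the $s+1$ affinely independent points $W'$ and $\{1,w\}$, $w\in W'$, but not at the feasible point $W'+1$. Hence it defines a facet of a full-dimensional polytope in $s+1$ variables. Its normal is not proportional to a 0–1 vector, which contradicts exactness. □

**Proposition 6** *Every exact regular family $\mathcal F$ that satisfies Assumption A equals $\mathcal F(\gamma)$ for an admissible word $\gamma$.*

*Proof* We use induction on $n$. For $n=1$, take $\gamma=(0)$.

Let $n\ge2$. The families obtained by fixing $x_n=1$ and by fixing $x_1=1$ are regular and exact, and they satisfy Assumption A. By induction they have admissible words $(\gamma_1,\dots,\gamma_{n-1})$ and $(\delta_2,\dots,\delta_n)$, respectively. Fixing both variables and applying Proposition 4(d, e) shows that

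$$\delta_j=\max\{\gamma_j-1,0\} \tag{8}$$

for $2\le j<n$. Provisionally put $\gamma_n=\delta_n+1$ if $\delta_n\ge1$, and $\gamma_n=0$ otherwise. Then (8) also holds for $j=n$, and $\gamma_n\ne1$. Write $\mathcal G=\mathcal F(\gamma)$ and $Z=\{j:\gamma_j\ge1\}$.

*Step 1. We have $\mathcal F\subseteq\mathcal G$, and every member of $\mathcal G$ that contains 1 or $n$ belongs to $\mathcal F$.*

The second statement follows from the choice of the two words and (8). For the first, let $F\in\mathcal F$. Since $F\cup\{n\}\in\mathcal F$, the set $F$ satisfies the inequalities $(R_m)$ with $m<n$.

If $\gamma_n\ge2$, then by (8) every member of $\mathcal F$ that contains 1 satisfies $(R_n)$. Suppose that $1\notin F$. As $F+1$ satisfies $(R_n)$, there is some $j\in F\cap E_n$. The set $F-j+1\in\mathcal F$ satisfies $(R_n)$ and has as many elements in $E_n$ as $F$ does. Hence $F$ satisfies $(R_n)$.

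*Step 2. The word $\gamma$ is admissible.*

If $\gamma_n\ge3$, then (W1) at $n$ follows from (W1) for $\delta$. If $\gamma_n=2$, then some earlier label is positive, since otherwise $\{n\}\in\mathcal F$ would violate $(R_n)$. Thus (W1) holds.

Suppose that a repeat $j$ is followed both by a larger label and by a positive label not exceeding $\gamma_j$. Since $\delta$ is admissible, the latter label is 1. It therefore occurs at an index $h<n$. Since $(\gamma_1,\dots,\gamma_{n-1})$ is admissible, the larger label is $g=\gamma_n$.

Let $i\le j$ be the first repeat with a label below $g$. This repeat is followed by $\gamma_h=1$. Hence, by (W2) for $(\gamma_1,\dots,\gamma_{n-1})$, none of $\gamma_i,\dots,\gamma_{n-1}$ exceeds $\gamma_i<g$. In particular, the record $\alpha_{g-1}$ precedes $i$. Define

$$W=\{\alpha_{g-1}\}\cup\{m\in Z:m\ge i\},\qquad U=(Z\setminus W)+1 .$$

We verify the hypotheses of Proposition 5.

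- By the choice of $i$, we have $U\cap E_n=\{\alpha_0,\dots,\alpha_{g-2}\}$. Thus $U$ violates $(R_n)$, and $U\notin\mathcal F$.
- If $m\in W-n$, then $\gamma_m\le g-1$, so $U\cap E_m$ contains the $\gamma_m$ indices $\alpha_0,\dots,\alpha_{\gamma_m-1}$. Proposition 4(b), applied to the first $n-1$ labels, gives $U+n\in\mathcal F$. By regularity, $U+w\in\mathcal F$ for all $w\in W$.
- The set $(U-1)\cup W=Z$ contains $n$, and it belongs to $\mathcal F$ by the same application of Proposition 4(b).

The two smallest elements of $W$ are $\alpha_{g-1}$ and $i$. Proposition 5 and regularity therefore give $(U-1)+\alpha_{g-1}+i\in\mathcal F$. This set is contained in $Z-h$, so it does not meet $E_h$. It violates $(R_h)$, a contradiction.

If $\mathcal F=\mathcal G$, the proof is complete. Assume from now on that there is a set $T\in\mathcal G\setminus\mathcal F$, and let $C=N\setminus T$. By Step 1, both 1 and $n$ lie in $C$.

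*Step 3. The set $T$ is the lexicographically smallest member of $\mathcal G$. In particular, $\mathcal G\setminus\mathcal F=\{T\}$.*

By Step 1 we have $T+n\in\mathcal F$, so $T+j\in\mathcal F$ for all $j\in C$. Since every $E_m$ contains 1, Step 1 also gives $T-z+1\in\mathcal F$ for all $z\in T$. As in the proof of Proposition 1, these sets show that the only SOC inequality of $\mathcal F$ violated by $T$ is $x(C)\ge1$. That inequality is valid because no subset of $T$ lies in $\mathcal F$.

For any $F\in\mathcal F$, let $s=|F\cap C|\ge1$ and
$$y=\Big(1-\frac1s\Big)\chi^T+\frac1s\,\chi^F .$$
Then $y(C)=1$, and $y$ satisfies all the other SOC inequalities. By exactness, $y$ is a convex combination, with positive weights, of members of $\mathcal F$. Call these the *pieces* of $F$. They have the following properties.

(P1) Each piece has exactly one element in $C$.

(P2) Each piece agrees with $T$ in every coordinate in which $F$ does.

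(P3) An inequality $(R_m)$ that is tight at both $T$ and $F$ is tight at each piece.

(P4) In each coordinate, some piece agrees with $F$.

Suppose that some $G\in\mathcal G$ is lexicographically smaller than $T$. Then the first index $z$ at which they differ lies in $T\setminus G$. Take $F=G\cup\{n\}\in\mathcal F$. By (P4), some piece omits $z$. By (P1) and (P2), that piece is contained in $T-z+j$ for some $j>z$. Regularity now gives $T\in\mathcal F$, a contradiction.

By Proposition 4(b), the lexicographically smallest member of $\mathcal G$ contains $m$ exactly when $m\in Z$ and its earlier elements do not already satisfy $(R_m)$. Induction on $m$ and (5) therefore give $T\subseteq Z$ and

$$m\in T \text{ and } (R_m) \text{ is tight at } T,\quad\text{for each } m\in Z \text{ not preceded by a low repeat.} \tag{9}$$

*Step 4. The word $\gamma$ has no low repeat.*

Suppose otherwise. Let $i$ be the first low repeat, let $t=\gamma_i$, and let $h$ be the next element of $Z$. Then $\gamma_h>t$. By (5) and (9),
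$$T\cap(E_h-h)=\{\alpha_1,\dots,\alpha_{\gamma_h-1},i\}.$$
Hence $h\notin T$, and $(R_{\alpha_t})$, $(R_i)$ and $(R_h)$ are all tight at $T$. Put

$$F=\big(T\setminus\{\alpha_t,i\}\big)\cup\{1\}\cup\{h,h+1,\dots,n\}.$$

Every $E_m$ contains 1. Among the sets $E_m$ with $m\le h$, only $E_h$ contains both $\alpha_t$ and $i$, and it also contains $h$. Thus $F$ satisfies the inequalities $(R_m)$ with $m\le h$, and the three inequalities just named are tight at $F$. By Proposition 4(b) and Step 1, $F\in\mathcal F$.

By (P4), some piece of $F$ contains 1. By (P1), it omits $h$. By (P2), it agrees with $T$ on $[h]\setminus\{1,\alpha_t,i,h\}$. The tightness of $(R_{\alpha_t})$ and $(R_i)$ in (P3) then forces it to omit both $\alpha_t$ and $i$. This piece has only $\gamma_h-1$ elements in $E_h$, a contradiction.

*Step 5. Conclusion.*

By Step 4 and (9), $T=Z$. As $n\notin T$, we have $\gamma_n=0$. Change $\gamma_n$ to 1. The word remains admissible, because no repeat is followed by a larger label. The only new inequality is $x(C)\ge1$, which is valid for $\mathcal F$ and cuts off $T$. By Step 3, the new word has the family $\mathcal F$. □

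## 5 Incorporating the bounding constraint

Let $\gamma$ be admissible, and put $b(m)=|B\cap[m-1]|$. By (5), $|E_m|=\gamma_m+b(m)$. Hence $(R_m)$ is restrictive if and only if $b(m)<n-u$.

Let $m^*$ be the first index that has a positive label and comes after a high repeat, with $m^*=\infty$ if there is none. We say that $\gamma$ *fits* $u$ if

$$m^*=\infty\qquad\text{or}\qquad b(m^*)\ge n-u. \tag{10}$$

**Proposition 7** *Let $\gamma$ be an admissible word that fits $u$. Then the restrictive inequalities $(R_m)$, together with a row of ones, form an interval matrix after a reordering of the columns. Moreover, their sets $E_m$ can be partitioned into two chains under inclusion.*

*Proof* Since $b(\cdot)$ is nondecreasing, every restrictive $(R_m)$ has $m<m^*$. No high repeat precedes such an $m$, so $B\cap[m-1]$ consists of all the non-records before $m$. List the records in decreasing order, and then all other indices in increasing order. By (5), each of these sets $E_m$ is an interval.

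For a record $m$ we have $E_m=[m]$, which gives one chain. If $m<m'<m^*$ are repeats, then $m$ is low, so $\gamma_m<\gamma_{m'}$ and $E_m\subseteq E_{m'}$. This gives the other chain. □

**Proposition 8** *If $X$ is exact and $X^+=\mathcal F(\gamma)$ with $\gamma$ admissible, then $\gamma$ fits $u$.*

*Proof* Suppose that $m=m^*$ is finite and $b(m)<n-u$. Let $i$ be the first high repeat, and put $t=\gamma_i$ and $r=\gamma_m$. Then $1\le r\le t$. Let $v=\alpha_t$ and $c=\alpha_{r-1}$, so that $c<v<i<m$. Define

$$D=\big((B\cap[m-1])-1\big)+c,\qquad G=N\setminus D .$$

Then $|G|=n-b(m)\ge u+1$.

If $j\in D$ has a positive label, then $j$ is either $c$ or a low repeat before $m$, and so $\gamma_j<r$. In that case $G\cap E_j$ contains $\alpha_0,\dots,\alpha_{\gamma_j-1}$. Thus $G\in X^+$ by Proposition 4(b). For $j\in\{v,i,m\}$, (5) gives
$$G\cap E_j=\{\alpha_0,\dots,\alpha_{\gamma_j-1},j\}-c ,$$
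so $(R_j)$ is tight at $G$.

Since $G$ contains a member of $X$, there is a set $F\in X^+$ with $F\subseteq G$ and $|F|=u+1$. Tightness forces $F\cap E_j=G\cap E_j$ for $j\in\{v,i,m\}$. In particular, $F$ contains $v,i,m$ and omits $c$. Let
$$F'=(F\setminus\{v,i,m\})+c.$$

The index $v$ lies only in sets $E_j$ with $j<i$, because no label after $i$ exceeds $t$. The high repeat $i$ lies only in $E_i$, and $m$ lies only in sets $E_j$ with $j\ge m$. Hence each $E_j$ contains at most one of $v,i,m$. If it contains one, then $\gamma_j\ge r$, so it also contains $c$. It follows that $F'\in X^+$, and that $(R_v)$, $(R_i)$ and $(R_m)$ are tight at $F'$.

As $|F'|=u-1$, the midpoint of $F$ and $F'$ lies in $Q$ and satisfies $x(N)=u$. By exactness, it is a convex combination of members of $X$. Each of these has $u$ elements, agrees with $F$ outside $\{c,v,i,m\}$, and satisfies
$$x_c+x_v=x_c+x_i=x_c+x_m=1 .$$
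The last two conditions leave only $F$ and $F'$, neither of which has $u$ elements. This is a contradiction. □

We can now state the main result.

**Theorem 1** *Let $K$ be a regular family, for instance the knapsack set (1), and let $X=K\cap S$ satisfy Assumption A. The following statements are equivalent.*

(i) *The SOC inequalities, $x(N)\le u$ and the variable bounds describe $\operatorname{conv}(X)$.*

(ii) *$X=\mathcal F(\gamma)\cap S$ for an admissible word $\gamma$ that fits $u$.*

(iii) *The matrix of the ND inequalities is TU, and so is the matrix of the restrictive ND inequalities augmented by a row of ones.*

*When these statements hold, $\gamma$ can be chosen so that $X^+=\mathcal F(\gamma)$. Then $\operatorname{conv}(X)=P(\gamma)\cap S$, and every ND inequality is one of the $(R_m)$. In particular, there are at most $n-1$ ND inequalities, and no two of them have the same largest index.*

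*Proof* Assume (i). By Propositions 2 and 6, $X^+=\mathcal F(\gamma)$ for an admissible word $\gamma$, and this word fits $u$ by Proposition 8. Since $X=X^+\cap S$, statement (ii) holds. Moreover,
$$Q=\operatorname{conv}(X^+)=P(\gamma).$$
By Proposition 1, every ND inequality is therefore one of the $(R_m)$, where $2\le m\le n$. Propositions 4(a) and 7 now give (iii). This also proves the final assertions.

Assume (ii). By Propositions 3, 4(a) and 7, the polytope $P(\gamma)\cap S$ has integer vertices, so it equals $\operatorname{conv}(X)$. The inequalities $(R_m)$ are valid for $X$, so $Q\subseteq P(\gamma)$. This gives (i).

Assume (iii). By Proposition 3, $Q\cap S$ has integer vertices. Its binary points are those of $X$, which gives (i). □

*Example 2* The main example of [5] has $a=(13,12,9,7,5,4,3,2,2,2)$, $a_0=25$ and $u=3$. Its ND inequalities include
$$x_1+x_2+x_3+x_5\ge2,\qquad x_1+x_2+x_3+x_4\ge2,\qquad x_1+x_4+x_5+x_6\ge1 .$$
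In the columns 2, 4 and 5, these rows have determinant 2. Hence $X$ is not exact. This agrees with the additional inequality that Glover and Sherali obtain by lifting.

*Example 3* The bounding constraint can create exactness. Consider
$$6x_1+5x_2+5x_3+2x_4+2x_5+x_6\ge10 .$$
For $u\ge4$, both $x_1+x_2+x_6\ge1$ and $x_1+x_3+x_6\ge1$ are ND. They have the same largest index, so $X$ is not exact.

For $u=3$, a set with at most three elements is feasible precisely when it contains two of $1,2,3$ or equals $\{1,4,5\}$. Thus $X=\mathcal F(\gamma)\cap S$ for the word of Example 1, which has $m^*=\infty$. The convex hull is given by (6), $x(N)\le3$ and the variable bounds.

*Example 4* The bounding constraint can also destroy exactness. For
$$6x_1+2x_2+2x_3+2x_4+x_5\ge6$$
and $u\ge3$, the family $X^+$ has the word $(0,1,1,1,0)$. Here $m^*=4$ and $b(m^*)=1$, so (10) holds only for $u\ge4$. For $u=3$, the proof of Proposition 8 produces the point $(\frac12,\frac12,\frac12,\frac12,1)$, which lies in $Q\cap S$ but not in $\operatorname{conv}(X)$.

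## 6 Checking for exactness

In this section $K$ is given explicitly by one or more rows of the form (1), all with nonnegative and nonincreasing coefficients. The row $x(N)\ge\ell$ may be among them.

As in [5, Proposition 1], regularity makes $p(J)$ easy to compute. It is the least $q\le\min\{u,|J|\}$ such that the $q$ smallest indices of $J$, together with the $\min\{u-q,|NJ|\}$ smallest indices of $NJ$, form a member of $K$. The following routine uses this to recover the word without listing the ND inequalities.

**Routine EXACT$(K,u)$**

**Initialization** Set $\gamma_1=0$.

**Step 1** For $m=2,\dots,n$ in turn, let $\gamma_m$ be the largest $g\in\{0,\dots,m\}$ such that
$$p\big(\{m\}\cup\{j<m:\gamma_j<g\}\big)\ge g .$$

**Step 2** If $\gamma$ is not admissible, or does not fit $u$, return FALSE.

**Step 3** For each row $\sum_j a_jx_j\ge a_0$ of $K$, minimize $\sum_ja_jx_j$ over $P(\gamma)\cap S$. If some minimum is below the corresponding $a_0$, return FALSE. Otherwise, return TRUE and the description $P(\gamma)\cap S$.

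**Proposition 9** *Under Assumption A, the routine returns TRUE if and only if $X$ is exact, and in that case $\operatorname{conv}(X)=P(\gamma)\cap S$. It runs in strongly polynomial time.*

*Proof* Suppose that $X$ is exact. By Proposition 4(d), Step 1 reproduces the word of $X^+$. By Theorem 1, this word passes Steps 2 and 3.

Conversely, suppose that the routine returns TRUE. Step 1 ensures that $X\subseteq\mathcal F(\gamma)\cap S$, and Step 3 ensures the reverse inclusion. By Step 2, statement (ii) of Theorem 1 holds. The proof of that theorem shows that $\operatorname{conv}(X)=P(\gamma)\cap S$.

Step 1 evaluates $p(\cdot)$ at $O(n^2)$ sets. The linear programs in Step 3 have $O(n)$ constraints with coefficients in $\{0,\pm1\}$. They can be solved by the algorithm of Tardos [12], whose number of arithmetic steps is polynomial in the size of the constraint matrix alone. □

## 7 Connections with knapsack polytopes and matroid intersection

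We conclude with the two extreme cases of the bounding constraint. When $u=n$, no SOC inequality is restrictive and every admissible word fits. The substitution $y_j=1-x_j$ turns (3) into the rank inequality $y(J)\le r(J)$, where $r(J)$ is the largest number of items of $J$ that fit in the knapsack together. Theorem 1 then takes the following form.

**Corollary 1** *Let $Y=\{y\text{ binary}:\sum_ja_jy_j\le\beta\}$, where $\beta\ge a_1\ge\dots\ge a_n\ge0$. The rank inequalities and the variable bounds describe $\operatorname{conv}(Y)$ if and only if the matrix of the non-dominated rank inequalities is TU. This holds if and only if the complements of the members of $Y$ form $\mathcal F(\gamma)$ for an admissible word $\gamma$. In that case $\operatorname{conv}(Y)$ has at most $n-1$ facets other than variable bounds.*

The classes mentioned in Sect. 1 are visible in the words.

- Words with labels in $\{0,1\}$ give only cover inequalities. They describe the lexicographic sets of [6, 9].
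- Words without repeats give a chain of inequalities on initial segments, and hence a matroid.
- Words that begin with $0,1,\dots,k$ and are nonincreasing thereafter give the clique inequalities of a threshold graph.

The word of Example 1 is of none of these kinds.

At the other extreme, suppose that the bound holds as an equation. This includes the case $\ell=u$ of a two-sided bound. In that case the signs of the $a_j$ are immaterial, since a constant can be added to all of them.

**Corollary 2** *Under the hypotheses of Theorem 1, suppose that every member of $X$ has exactly $u$ elements. Then $X$ is exact if and only if it is the family of common bases of two matroids on $N$.*

*Proof* By Edmonds' theorem [4], the convex hull of the common bases of two matroids of rank $u$ is described by $x\ge0$, $x(N)=u$ and the rank inequalities of the two matroids. Such a set $X$ is therefore exact by Remark 1.

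Conversely, let $X$ be exact, with word $\gamma$. Then $X$ consists of the sets $F$ with $|F|=u$ that satisfy the companions $|F\setminus E_m|\le u-\gamma_m$ of the restrictive inequalities $(R_m)$. By Proposition 7, the sets $N\setminus E_m$ involved form two chains. The upper bounds along one chain, together with $|F|\le u$, define the independent sets of a laminar matroid. Both matroids have rank $u$ because $X\neq\emptyset$, and their common bases are the members of $X$. □

Not every admissible word arises from a single knapsack row. For $(0,1,0,2,0,3)$, the members $\{1,3,5\}$ and $\{2,4,6\}$ have the same vector sum as the non-members $\{1,2\}$ and $\{3,4,5,6\}$, so no single inequality separates the members from the non-members. For a given row, the routine of Sect. 6 finds the word whenever $X$ is exact.

Two questions remain. One is to characterize the sets for which the SOC inequalities give the convex hull when the knapsack inequality itself is retained in the relaxation. The other is to treat the higher-order cover inequalities of [5, 11]. There, bounds on the sums over several subsets generally destroy the regularity on which our induction rests.

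## References

1. Balas, E.: Facets of the knapsack polytope. Math. Program. **8**, 146–164 (1975)
2. Balas, E., Jeroslow, R.: Canonical cuts on the unit hypercube. SIAM J. Appl. Math. **23**, 61–69 (1972)
3. Del Pia, A., Linderoth, J., Zhu, H.: Multi-cover inequalities for totally-ordered multiple knapsack sets: theory and computation. arXiv:2106.00301 (2021)
4. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach, New York (1970)
5. Glover, F., Sherali, H.D.: Second-order cover inequalities. Math. Program. **114**, 207–234 (2008)
6. Gupte, A.: Convex hulls of superincreasing knapsacks and lexicographic orderings. Discrete Appl. Math. **201**, 150–163 (2016)
7. Hammer, P.L., Johnson, E.L., Peled, U.N.: Facets of regular 0–1 polytopes. Math. Program. **8**, 179–206 (1975)
8. Hojny, C., Gally, T., Habeck, O., Lüthen, H., Matter, F., Pfetsch, M.E., Schmitt, A.: Knapsack polytopes: a survey. Ann. Oper. Res. **292**, 469–517 (2020)
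9. Laurent, M., Sassano, A.: A characterization of knapsacks with the max-flow–min-cut property. Oper. Res. Lett. **11**, 105–110 (1992)
10. Nemhauser, G.L., Wolsey, L.A.: Integer and Combinatorial Optimization. Wiley, New York (1988)
11. Sherali, H.D., Glover, F.: Higher-order cover cuts from zero–one knapsack constraints augmented by two-sided bounding inequalities. Discrete Optim. **5**, 270–289 (2008)
12. Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. **34**, 250–256 (1986)
13. Wolsey, L.A.: Faces for a linear inequality in 0–1 variables. Math. Program. **8**, 165–178 (1975)
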